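# Combining marginal probability distributions: optimality and convergence from a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kracík combines given marginal distributions by minimizing a weighted sum of Kullback–Leibler divergences. He proves that every minimizer is a fixed point of a certain operator and that every positive fixed point is a minimizer. On a finite space he proves that iterating the operator drives the objective to its minimum, provided that the iterates stay bounded away from zero. We derive these results, and his stopping rule, from one application of Jensen's inequality. The proof uses no derivatives, no Karush–Kuhn–Tucker conditions and no minimizer to compare with. On a finite space it needs only a positive initial distribution. For densities, a short additional argument shows that the objective converges to its infimum from every positive initial density with a finite objective value, even if the infimum is not attained.

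**Keywords:** Combining probabilities; Kullback–Leibler divergence; EM algorithm; Jensen's inequality; Linear opinion pool

## 1. Introduction

Experts who describe different parts of one system usually supply marginal distributions that fit no common joint distribution. Kracík [1] proposed to reconcile them by minimizing a weighted sum of Kullback–Leibler divergences. He characterized the minimizers by a fixed point equation and gave an iteration for approximating them. This paper gives a short proof of his results.

### 1.1. State of the art

The proofs in [1] use separate tools. Descent is obtained from the chain rule for cross-entropy, and sufficiency from differentiation under the integral sign. Convergence is proved by contradiction, using convexity and two auxiliary estimates of the divergence. Iterative procedures for inconsistent marginals, including averages of I-projections, had been studied earlier by Matúš [2] and Vomlel [3].

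On a finite space the iteration is a special case of the EM algorithm for mixture weights, also known as Cover's algorithm. Its convergence was established by Cover [4], by Csiszár and Tusnády [5], and by Vardi, Shepp and Kaufman [6]. Iusem [7] gave a shorter proof.

The simplest proof known to us, and the closest to ours, is due to Zhao [8]. It telescopes an estimate and rests on three lemmas:

1. the Karush–Kuhn–Tucker conditions at an optimal point;
2. Cover's descent inequality, which is needed for the rate of the last iterate;
3. a Jensen estimate of the optimality gap, whose weights are supplied by the first lemma.

Lin, Cheng and Li [9] give another argument, which concerns averages of the iterates. For densities, Chae, Martin and Walker [10, Theorem 3.1] deduce convergence of the objective from the theory in [5]. They assume a minimizing sequence whose members satisfy a finite divergence condition relative to the iterates.

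### 1.2. Short problem description

Let $\mathcal D$ be the objective, $A$ the operator and $\varphi_{k+1}=A\varphi_k$ the iteration, all defined in Section 3. We take the main theorem of [1] to comprise all five of its propositions.

- For discrete or continuous variables and $\mathcal D(f)<\infty$, the step $f\mapsto Af$ lowers $\mathcal D$ by at least $\mathsf D(Af\|f)$. Minimizers are fixed points, and positive fixed points are minimizers [1, Propositions 4.1–4.3].
- On a finite space, if $\varphi_k\ge\varepsilon>0$ for all $k$, then $\mathcal D(\varphi_k)\to\min\mathcal D$ and $\max_x A\varphi_k/\varphi_k\to1$ [1, Propositions 5.1 and 5.2].

All five are obtained below from the single inequality (4.1). In comparison with [8], the first lemma is no longer needed, and the other two become special cases of one statement. That statement also holds for densities, as the first group of results requires.

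The Jensen step and the telescoping are classical. Inequality (4.1) is a form of the log-sum inequality, closely related to the three-point and four-point properties of [5]. It is also related to [7, Lemma 2.2], which we know through the accounts in [8, 9]. We claim no priority for the inequality as such. Our contribution is the observation that, with its second argument left free, it carries the whole proof.

### 1.3. Structure of the paper

Section 2 explains the idea and Section 3 fixes the notation. Section 4 proves the inequality and the optimality conditions. Section 5 completes the proof of the main theorem and gives two extensions. The appendix lists the elementary facts about the divergence that are used.

## 2. Multiplicative view on the iteration

This section is informal. One step of the iteration multiplies the current distribution $f$ by a function $r_f$. Probabilities cannot exceed one, so on a finite space the product of the successive multipliers stays bounded. It is therefore enough to bound the optimality gap of $f$ by an average of $\ln r_f$, taken with respect to a distribution that does not depend on $f$.

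In [8] the average is taken with respect to a minimizer $g$. The weights in Jensen's inequality then add up to $r_g(x)$, and the optimality conditions are needed to show that this sum equals one.

We take an arbitrary $g$ and divide the weights by their sum. The averaging distribution becomes $gr_g=Ag$, and the normalization produces one extra term, $\mathsf D(Ag\|g)$. This term has the favourable sign, so it can be dropped in the proof of convergence. When it is kept, it gives the descent inequality.

## 3. Notation and problem formulation

The following conventions are used.

- $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where each factor carries the Lebesgue or the counting measure. In the discrete case integrals are sums.
- A *pdf* is a probability density function. Relations between functions are meant almost everywhere.
- $\mathsf D(u\|v)$ is the Kullback–Leibler divergence; see Appendix A.

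### 3.1. Problem formulation

For $p=1,\dots,P$ we are given a nonempty set $I_p\subset\{1,\dots,n\}$, a pdf $q_p$ of the variables $(x_i)_{i\in I_p}$, and a weight $\alpha_p>0$, with $\sum_p\alpha_p=1$. For a pdf $f$ on $\mathcal X$, let $f_p$ be its marginal on the same variables. Both $q_p$ and $f_p$ are also regarded as functions on $\mathcal X$. The task is to minimize

$$\mathcal D(f)=\sum_p\alpha_p\,\mathsf D(q_p\|f_p).$$

Put $\mathcal F=\{f:\mathcal D(f)<\infty\}$ and $\mathcal D^*=\inf\mathcal D$.

Suppose that, for each $p$, we have $f_p>0$ wherever $q_p>0$. This holds for every $f\in\mathcal F$ and for every positive pdf. Define

$$r_f=\sum_p\alpha_p\frac{q_p}{f_p},\qquad Af=f\,r_f,$$

where terms with $q_p=0$ are omitted, here and below. Since $f/f_p$ is a conditional pdf, $A$ is the operator of [1]. Two facts follow from the definition.

- The function $\alpha_pq_pf/f_p$ has $p$-th marginal $\alpha_pq_p$. Hence $Af$ is a pdf and
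$$(Af)_p\ge\alpha_pq_p. \tag{3.1}$$
Thus $\mathcal D(Af)\le-\sum_p\alpha_p\ln\alpha_p$, so $Af\in\mathcal F$. In particular, $\mathcal F$ is nonempty and contains every minimizer.
- The function $r_f$ is positive exactly on the set $S=\bigcup_p\{q_p>0\}$, which does not depend on $f$. Outside $S$ we have $Af=0$.

## 4. Theoretical results

All the results rest on the following comparison of two arbitrary elements of $\mathcal F$.

**Proposition 4.1.** *For all $f,g\in\mathcal F$,*

$$\mathcal D(f)-\mathcal D(g)+\mathsf D(Ag\|g)\le\int Ag\,\ln r_f\,\mathrm dx. \tag{4.1}$$

**Proof.** Let $w_p=\alpha_pq_pg/g_p$, so that $\sum_pw_p=Ag$. At a point where $Ag>0$, concavity of the logarithm gives

$$\sum_p\frac{w_p}{Ag}\ln\frac{g_p}{f_p}\le\ln\sum_p\frac{w_p}{Ag}\,\frac{g_p}{f_p}=\ln\frac{g\,r_f}{Ag}.$$

Therefore

$$\sum_pw_p\ln\frac{g_p}{f_p}+Ag\ln\frac{Ag}{g}\le Ag\ln r_f,$$

where all terms are taken to be zero if $Ag=0$. Now integrate. Since $w_p$ has $p$-th marginal $\alpha_pq_p$, the $p$-th term is integrable, with integral $\alpha_p[\mathsf D(q_p\|f_p)-\mathsf D(q_p\|g_p)]$. By (A.1) the left side has an integrable negative part, and hence so does the right side. $\square$

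The choice $f=Ag$ gives the descent inequality.

**Corollary 4.1.** *For all $g\in\mathcal F$ we have $\mathcal D(g)-\mathcal D(Ag)\ge\mathsf D(Ag\|g)$.*

**Proof.** For $f=Ag$, the right side of (4.1) is $\int f\ln r_f\,\mathrm dx\le\int f(r_f-1)\,\mathrm dx=0$. $\square$

Both optimality conditions follow at once.

**Proposition 4.2.** *Every minimizer $f$ of $\mathcal D$ satisfies $Af=f$. Conversely, if $f\in\mathcal F$ is positive and $Af=f$, then $f$ is a minimizer.*

**Proof.** For a minimizer, Corollary 4.1 forces $\mathsf D(Af\|f)=0$. For a positive fixed point we have $r_f=1$, so (4.1) gives $\mathcal D(f)\le\mathcal D(g)$ for every $g\in\mathcal F$. $\square$

## 5. Algorithmic solution

Take a positive $\varphi_0\in\mathcal F$, and put $\varphi_{k+1}=A\varphi_k$ and $r_k=r_{\varphi_k}$. Then

$$\varphi_K=\varphi_0\,r_0r_1\cdots r_{K-1}, \tag{5.1}$$

so every $\varphi_k$ is positive on $S$. By Corollary 4.1, the sequence $\mathcal D(\varphi_k)$ is non-increasing.

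The hypothesis $\varphi_k\ge\varepsilon$ of [1] implies $\varphi_0>0$, and only the latter is needed for convergence.

**Proposition 5.1.** *Let $\mathcal X$ be finite and $m=\min_x\varphi_0(x)>0$. Then*

$$\sum_{k=0}^\infty\bigl(\mathcal D(\varphi_k)-\mathcal D^*\bigr)\le\ln\frac1m .$$

*In particular, $\mathcal D(\varphi_k)\to\mathcal D^*$.*

**Proof.** Let $g\in\mathcal F$. Add up (4.1) for $f=\varphi_0,\dots,\varphi_{K-1}$ and drop the non-negative term $\mathsf D(Ag\|g)$. By (5.1),

$$\sum_{k<K}\bigl(\mathcal D(\varphi_k)-\mathcal D(g)\bigr)\le\sum_xAg(x)\ln\frac{\varphi_K(x)}{\varphi_0(x)}\le\ln\frac1m .$$

Let $\mathcal D(g)\to\mathcal D^*$, and then let $K\to\infty$. $\square$

**Remark 5.1.** The terms of the series are non-increasing, so $\mathcal D(\varphi_k)-\mathcal D^*\le\ln(1/m)/(k+1)$. This is the rate in [8, Corollary 1]. On a finite space $\mathcal D^*$ is a minimum, by continuity and compactness, although the proof does not use this fact.

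### 5.1. Stopping rule

Let $\mathcal X$ be finite. The rule of [1] stops the iteration when $\max_xr_k(x)-1\le\zeta$, for a given $\zeta>0$. Since $Ag$ in (4.1) is a pdf,

$$\mathcal D(\varphi_k)-\mathcal D^*\le\ln\max_xr_k(x)\le\max_xr_k(x)-1 .$$

Hence the rule guarantees the precision $\zeta$. The logarithmic bound is known; see [4] and [9, Lemma 1]. It remains to show that the rule is eventually met.

**Proposition 5.2.** *Let $\mathcal X$ be finite and $\varphi_k\ge\varepsilon>0$ for all $k$. Then $A\varphi_k/\varphi_k=r_k\to1$ at every point, and so $\max_xr_k(x)\to1$.*

**Proof.** The function $\psi(t)=t\ln t-t+1$ is non-negative and convex, and it vanishes only at $t=1$. By Corollary 4.1,

$$\varepsilon\sum_x\psi(r_k)\le\sum_x\varphi_k\,\psi(r_k)=\mathsf D(\varphi_{k+1}\|\varphi_k)\le\mathcal D(\varphi_k)-\mathcal D(\varphi_{k+1})\to0.\qquad\square$$

This completes the proof of the main theorem of [1].

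**Remark 5.2.** The finer estimate (5.15) of [1] also has a logarithmic version. Inserting $Ag=\sum_pw_p$ into (4.1) gives

$$\mathcal D(\varphi_k)-\mathcal D^*\le\sum_p\alpha_p\sum_{(x_i)_{i\in I_p}}q_p\max_{(x_i)_{i\notin I_p}}\ln r_k .$$

### 5.2. Extensions

Remarks 5.1–5.3 of [1] leave open the convergence of the iterates, the termination of the rule without a lower bound, and the continuous case.

On a finite space, convergence of the iterates is known from [5]. The first paragraph of the next proof follows [8, Corollary 2].

**Proposition 5.3.** *Let $\mathcal X$ be finite and $\varphi_0>0$. Then $\varphi_k$ converges to a minimizer of $\mathcal D$, and $\max_xr_k(x)\to1$.*

**Proof.** Let $g$ be a cluster point of $(\varphi_k)$. By continuity and Proposition 5.1 it is a minimizer, so $Ag=g$. Then (4.1) gives

$$0\le\sum_xg\ln r_k=\mathsf D(g\|\varphi_k)-\mathsf D(g\|\varphi_{k+1}).$$

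Thus $\mathsf D(g\|\varphi_k)$ is non-increasing. It tends to zero along a subsequence, so it tends to zero. Every cluster point $h$ therefore satisfies $\mathsf D(g\|h)=0$, which proves that $\varphi_k\to g$.

Since $g\in\mathcal F$, it follows that $r_k\to r_g$. If $r_g(x)>1$ at some point, then $x\in S$ and $\varphi_k(x)\to\infty$ by (5.1), which is impossible. Hence $r_g\le1$. Finally, $\sum_xgr_g=1$ gives $\max_xr_g(x)=1$. $\square$

For densities, the ratio $\varphi_K/\varphi_0$ need not be bounded uniformly in $K$. We use instead a consequence of (3.1), namely that $r_k\le P$ for $k\ge1$.

**Proposition 5.4.** *For discrete or continuous variables and every positive $\varphi_0\in\mathcal F$, we have $\mathcal D(\varphi_k)\to\mathcal D^*$.*

**Proof.** Fix $g\in\mathcal F$. On the set $\{Ag>0\}\subset S$, define the finite functions

$$L_K=\sum_{k=1}^K\ln r_k=\ln\frac{\varphi_{K+1}}{\varphi_1},\qquad b=\max\Bigl\{0,\ln\frac{Ag}{\varphi_1}\Bigr\}.$$

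We have $L_K\le K\ln P$. Since $\ln t\le t$, we also have $L_K\le b+\varphi_{K+1}/Ag$. Consequently

$$L_K\le\min\{K\ln P,\,b\}+\frac{\varphi_{K+1}}{Ag}.$$

Average (4.1) over $f=\varphi_1,\dots,\varphi_K$ and use the monotonicity of $\mathcal D(\varphi_k)$. With integrals taken over $\{Ag>0\}$,

$$\mathcal D(\varphi_K)-\mathcal D(g)\le\frac1K\int Ag\,L_K\,\mathrm dx\le\int Ag\,\min\Bigl\{\ln P,\frac bK\Bigr\}\,\mathrm dx+\frac1K .$$

The right side tends to zero by dominated convergence. Hence $\lim_K\mathcal D(\varphi_K)\le\mathcal D(g)$ for every $g\in\mathcal F$. $\square$

The next example shows that a comparison with a minimizing pdf is not always available.

**Example 5.1.** Let $\mathcal X=\mathbb R^3$. For each of the three pairs of coordinates, let $q_p$ be the centred Gaussian pdf with unit variances and correlation $-1/2$.

The centred Gaussian pdfs on $\mathbb R^3$ with unit variances and common correlation $\rho\downarrow-1/2$ show that $\mathcal D^*=0$. A distribution with exactly the given marginals satisfies $\mathsf E(x_1+x_2+x_3)^2=0$, so it has no density. Thus no pdf minimizes $\mathcal D$. Nevertheless, Proposition 5.4 gives $\mathcal D(\varphi_k)\to0$ for every positive $\varphi_0\in\mathcal F$.

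## 6. Summary and conclusions

The five propositions of [1] follow from inequality (4.1), used in three ways.

- Taking $f=Ag$ gives descent and the necessary condition. On a finite space with iterates bounded away from zero, descent in turn gives termination of the stopping rule.
- Taking $f$ to be a positive fixed point gives the sufficient condition.
- Summing over $f=\varphi_k$ gives convergence of the objective on a finite space, from every positive initial distribution.

On a finite space, the same inequality gives convergence of the iterates and termination of the rule from every positive initial distribution. For densities, it gives convergence of the objective from every positive $\varphi_0\in\mathcal F$. We do not address the convergence of the iterates themselves in the continuous case, or the dependence of their limit on $\varphi_0$.

## A. Kullback–Leibler divergence

For pdfs $u$ and $v$, let $\mathsf D(u\|v)=\int u\ln(u/v)$. The integrand is $0$ where $u=0$, and $+\infty$ where $v=0<u$. From $\ln t\le t-1$ we get

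$$u\ln\frac uv\ge u-v, \tag{A.1}$$

with equality only where $u=v$. This has two consequences.

- The integrand has an integrable negative part, so it is integrable whenever $\mathsf D(u\|v)<\infty$.
- $\mathsf D(u\|v)\ge0$, with equality if and only if $u=v$.

On a finite space, $v\mapsto\mathsf D(u\|v)$ is continuous as a map into $[0,+\infty]$, and hence so is $\mathcal D$.

## References

[1] J. Kracík, Combining marginal probability distributions via minimization of weighted sum of Kullback–Leibler divergences, International Journal of Approximate Reasoning 52 (2011) 659–671.

[2] F. Matúš, On iterated averages of I-projections, Technical report, Universität Bielefeld, 1998.

[3] J. Vomlel, Integrating inconsistent data in a probabilistic model, Journal of Applied Non-Classical Logics 14 (2004) 367–386.

[4] T.M. Cover, An algorithm for maximizing expected log investment return, IEEE Transactions on Information Theory 30 (1984) 369–373.

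[5] I. Csiszár, G. Tusnády, Information geometry and alternating minimization procedures, Statistics & Decisions, Supplement 1 (1984) 205–237.

[6] Y. Vardi, L.A. Shepp, L. Kaufman, A statistical model for positron emission tomography, Journal of the American Statistical Association 80 (1985) 8–20.

[7] A.N. Iusem, A short convergence proof of the EM algorithm for a specific Poisson model, Revista Brasileira de Probabilidade e Estatística 6 (1992) 57–67.

[8] R. Zhao, Convergence rate analysis of the multiplicative gradient method for PET-type problems, arXiv:2109.05601.

[9] C.-M. Lin, H.-C. Cheng, Y.-H. Li, Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis, arXiv:2110.00747.

[10] M. Chae, R. Martin, S.G. Walker, Applications of an algorithm for solving Fredholm equations of the first kind, arXiv:1709.02695.
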